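# Secrecy Is All or Nothing in Incentive-Compatible Fair Data Reuse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher can make downstream decisions fair by hiding demographic information. Maio and Chaintreau proposed instead to release an *incentive-compatible* representation, on which every utility-maximizing decision satisfies demographic parity. We ask how much such a representation still has to hide. In their random functions model, with $N$ individuals and $n$ consumers with unbiased tasks, the answer is either nothing or everything. If $n/N\to\alpha<2$, then with high probability some incentive-compatible representation reveals the group of *every* individual. If $n\ge 2N$, then with high probability *every* incentive-compatible representation is demographically secret. We determine the limiting cost of revealing every group label, and show that it equals the cost of revealing any demographic information at all. It follows that the optimal relative cost of incentive compatibility tends to $\min\{3\alpha/16,\,1/4\}$, and that secrecy becomes optimal at $\alpha=4/3$, before it becomes necessary.

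**CCS CONCEPTS:** • Theory of computation → Machine learning theory; Generating random combinatorial structures.

**KEYWORDS:** algorithmic fairness, fair representations, incentives, demographic secrecy, sharp thresholds

## 1 INTRODUCTION

Consider a data broker who sells one dataset to many advertisers and must ensure that each of them selects a demographically balanced audience. The standard remedy is to make the published data carry no information about group membership. Maio and Chaintreau [11] call this *demographic secrecy*, and show that it can cost much more than fairness itself. They observe that if advertisers only seek profit, it suffices that their most profitable decisions be fair. In a random model with logarithmically many advertisers, this relaxation recovers the whole cost of secrecy.

Their construction still corrects unfairness by concealment. It merges selected individuals from different groups, and leaves everyone else exposed. This suggests several questions. "Does fairness through incentives require hiding anyone's group?" "Can enough profit-seeking firms force the publisher to hide everyone's?" "Can the publisher trade a little disclosure for a little accuracy?"

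We answer them in the same model (Section 3). There are $N$ individuals in two equal groups, and $n$ consumers with independent, uniformly random binary classification tasks. The publisher merges individuals into records, and each consumer classifies the records as accurately as possible. We call a representation *leaky* if it is not demographically secret, and *transparent* if no record mixes the groups. One might expect the necessary concealment to grow gradually with $n$. We find instead the following picture when $n/N\to\alpha$.

- **Any leak has a fixed price.** A leaky incentive-compatible representation gives up half a record per consumer: it has at most $N-n/2+o(N)$ records. Its relative cost is at least an explicit function $\Phi(\alpha)$. From $n=2N$ on, no such representation exists. (Section 4)
- **That price buys full disclosure.** For every $\alpha<2$, a transparent incentive-compatible representation meets both bounds. Every consumer satisfies demographic parity exactly, although each published record determines the group of its members. (Section 5)
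- **The publisher's problem has an exact asymptotic solution.** The optimal relative cost tends to $\min\{3\alpha/16,1/4\}$. Below $\alpha=4/3$, optimal representations consist essentially of singletons and triples. Above it, they are exactly demographically secret. (Section 5)

## 2 RELATED WORK

Fair representations were introduced by Zemel et al. [14], and Madras et al. [10] studied their reuse across tasks. Zhao and Gordon [15] and Lechner et al. [9] prove limits on their accuracy and universality. Strack and Yang [13] characterize the signals that reveal nothing about a protected attribute. Choosing a public signal to steer best responses is a form of Bayesian persuasion [7].

The closest work is that of Maio and Chaintreau [11], from whom we take the model, the definitions of secrecy and incentive compatibility, and the welfare benchmark. Their Theorem 5.4 states that for $n=\frac14\log N$, an incentive-compatible representation attains the benchmark with probability at least $7/10$. They also remark that secrecy has constant relative cost when $n$ is polynomial in $N$. To our knowledge, no earlier work determines when incentives force secrecy, shows that full disclosure is possible up to that point, or computes the limiting costs.

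Our existence proof belongs to the line of second-moment and local-limit arguments for exact balancing. Examples include number partitioning [2], discrepancy of random matrices [1], and regular combinatorial structures [8]. Here the unknown is a set partition and the constraints are sums of majority votes, so even unrelated candidates remain correlated. We handle this by conditioning and by an exact averaging identity. We use Erdős's Littlewood–Offord inequality [4] and a cumulant bound of Féray, Méliot and Nikeghbali [5]. Bounding a characteristic function by conditioning until an independent sum remains is a standard device; see Gilmer and Kopparty [6]. Our local expansion follows the classical Edgeworth argument [3].

## 3 UTILITY OF LEAKY REPRESENTATIONS

**Individuals and Representations.** The set $V$ of $N$ individuals is split into groups $V_0,V_1$ of equal size. Put $\sigma(v)=1$ on $V_0$ and $\sigma(v)=-1$ on $V_1$. The *imbalance* of $z\subseteq V$ is $w(z)=\sum_{v\in z}\sigma(v)$, and $z$ is *unbalanced* if $w(z)\ne0$. A *representation* is a partition $Z$ of $V$. Its $|Z|$ parts are the published records.

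**Definition 3.1.** (Disclosure) A representation is *demographically secret*, or simply *secret*, if it has no unbalanced part. Otherwise it is *leaky*. It is *transparent* if each part lies within one group.

**Data Consumers.** Consumer $i\in[n]$ has a task $f_i:V\to\{0,1\}$ and chooses a classifier $D:Z\to\{0,1\}$. Its utility is the number of individuals classified correctly. The social welfare $u(Z)$ is the sum of the consumers' maximum utilities. A classifier satisfies *demographic parity* if $\sum_{z\in Z}w(z)D(z)=0$.

**Definition 3.2.** (Incentive Compatibility [11]) A representation is *incentive compatible* (IC) if every utility-maximizing classifier of every consumer satisfies demographic parity. It is *optimal* if it maximizes $u$ among IC representations.

Every secret representation is IC. Let $\mathrm{maj}_z(f)$ be $1$ if $f$ equals $1$ on more than half of $z$, and $0$ otherwise. Say that $z$ is *tied* if $f$ equals $1$ on exactly half of it. A maximizing classifier follows the majority on untied parts and is arbitrary on tied parts. Hence $Z$ is IC if and only if, for every $i$,

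$$\text{no unbalanced part is tied under } f_i,\quad\text{and}\quad \sum_{z\in Z}w(z)\,\mathrm{maj}_z(f_i)=0. \tag{1}$$

**Example 3.3.** (Fairness Without Concealment) Suppose one task has labels $1,1,0$ on $V_0$ and $1,1,1$ on $V_1$. Given the raw data, the consumer is unfair. If $V_0$ is merged into one record, the consumer accepts everyone. This representation is transparent and IC.

**Example 3.4.** (Forced Secrecy) If a task is the indicator of $V_0$, the sum in (1) is the sum of the positive imbalances. This single consumer forces every IC representation to be secret.

**Random Tasks.** From now on the labels $f_i(v)$ are independent fair bits, known to the publisher. This is the Random Functions Model of [11] with $p=1/2$. "With high probability" (whp) means with probability tending to $1$ as $N\to\infty$. Logarithms are natural.

**Costs.** The *fair social welfare* $\beta$ is the sum of the best utilities that the consumers can obtain from the raw data subject to demographic parity. The *relative cost* of $Z$ is

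$$\mathrm{rc}(Z)=\frac{\beta-u(Z)}{\beta}.$$

To compute it, let $b_m=2^{-m}\binom{m}{\lfloor m/2\rfloor}$. We use the standard facts

$$b_0=1,\qquad b_{2j-1}=b_{2j}=\tfrac{2j-1}{2j}\,b_{2j-2},\qquad m\,b_m^2\le 2/\pi .$$

Define

$$\lambda_k=\frac{1-b_{k-1}}2,\qquad \Lambda(Z)=\frac1N\sum_{z\in Z}|z|\,\lambda_{|z|}.$$

Thus $\lambda_1=0$, $\lambda_2=\lambda_3=1/4$ and $\lambda_4=\lambda_5=5/16$. The sequence is nondecreasing, with limit $1/2$.

**Lemma 3.5.** *Let $n/N\to\alpha\in(0,\infty)$. Then whp $\mathrm{rc}(Z)=\Lambda(Z)+o(1)$ uniformly over all representations $Z$.*

*Proof.* A sum of $k$ independent uniform signs has mean absolute value $kb_{k-1}$. A majority decision on $k$ individuals therefore makes $k\lambda_k$ errors in expectation. So for fixed $Z$ we have $\mathbb E\,u(Z)=nN(1-\Lambda(Z))$.

Changing one of the $nN$ labels changes $u(Z)$ by at most $1$. By the bounded differences inequality [12], a deviation exceeding $nN^{3/4}$ has probability at most $2e^{-2n\sqrt N}$. Take a union bound over the at most $N^N$ partitions.

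Finally, given the raw data, consumer $i$ can reach parity with $|\sum_v\sigma(v)f_i(v)|$ errors. Whp all these numbers are at most $\sqrt N\log N$, so $\beta=(1-o(1))nN$. □

A secret representation has no singleton, and a partition into cross-group pairs is secret. Thus whp the best secret representation has relative cost $1/4+o(1)$.

## 4 THE COST OF LEAKING

We first show that enough consumers erase the distinction between incentives and secrecy.

**Theorem 4.1.** *If $n\ge2N$, then with probability at least $1-(3/4)^N$ every IC representation is secret.*

With fewer consumers, the price of a leak is given by the following function.

**Definition 4.2.** (Cost Curve) Let $\Phi:[0,2]\to[0,1/2]$ satisfy $\Phi(2-2/k)=\lambda_k$ for each odd $k$, be linear between consecutive such points, and satisfy $\Phi(2)=1/2$.

Table 1: The first breakpoints of $\Phi$.

| $k$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
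| $\alpha=2-2/k$ | 0 | 4/3 | 8/5 | 12/7 | 16/9 |
| $\Phi(\alpha)$ | 0 | 1/4 | 5/16 | 11/32 | 93/256 |

The slope between the breakpoints for $k$ and $k+2$ is $(k+2)b_{k+1}/8$. The first slope is $3/16$, and consecutive slopes have ratio $(k+4)/(k+3)>1$. So $\Phi$ is continuous, strictly increasing and convex. In particular $\Phi(\alpha)\le\alpha/4$.

**Theorem 4.3.** *Let $n/N\to\alpha\in(0,2)$. Then whp every leaky IC representation $Z$ satisfies*

$$|Z|\le N-n/2+o(N)\qquad\text{and}\qquad \Lambda(Z)\ge\Phi(\alpha)-o(1).$$

*Consequently $\mathrm{rc}(Z)\ge\Phi(\alpha)-o(1)$.*

Both theorems come from counting the ways to leak. A *leak* is an unordered family of at least two disjoint unbalanced sets. It is *feasible* if it satisfies (1) for every $i$. Since imbalances sum to zero, the unbalanced parts of a leaky IC representation form a feasible leak.

**Lemma 4.4.** *The expected number of feasible leaks that have $m$ sets and cover $K$ individuals is at most*

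$$E_{m,K}=\binom NK\frac{m^K}{m!}\,b_m^{\,n}.$$

*Proof.* There are at most $\binom NK m^K/m!$ such leaks. Fix a leak and a consumer. Given that no set is tied, the $m$ majorities are independent fair bits. Their coefficients in (1) are nonzero, so the sum vanishes with probability at most $b_m$ by Erdős's inequality (Theorem S.1). The consumers are independent. □

*Proof of Theorem 4.1.* For $m\ge2$ we have $(m+1)b_m^2\le3/4$. This is checked directly for $m\le5$, and follows from $\frac76\cdot\frac2\pi<\frac34$ for $m\ge6$. Hence

$$\sum_{m\ge2}\sum_K E_{m,K}\le\sum_{m\ge2}\frac{\big((m+1)b_m^2\big)^N}{m!}\le(3/4)^N.\qquad\square$$

*Proof of Theorem 4.3.* Put $h=\lceil\log N\rceil$. We claim that whp every feasible leak satisfies

$$K\ge n-N-\sqrt N, \tag{2}$$

$$K-m\ge n/2-3N/\log h\quad\text{whenever } m\ge h. \tag{3}$$

For (2), note that $mb_m^2+b_m\le1$ for $m\ge2$. This is checked directly for $m\le4$, and follows from $\frac2\pi+\frac5{16}<1$ otherwise. If (2) fails, then $b_m^n\le2^{-\sqrt N}b_m^{N+K}$. The corresponding terms $E_{m,K}$ therefore sum to at most

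$$2^{-\sqrt N}\sum_{m\ge2}\frac1{m!}\sum_K\binom NK(mb_m^2)^K\,b_m^{N-K}\le2^{-\sqrt N}.$$

For (3), the bounds $m!\ge(m/e)^m$ and $b_m\le m^{-1/2}$ give $E_{m,K}\le(2e)^Nm^{K-m-n/2}$. If (3) fails, this is at most $(2/e^2)^N$, and there are at most $N^2$ pairs $(m,K)$. Markov's inequality proves the claim.

Now let $Z$ be leaky and IC, with $m$ unbalanced parts covering $K$ individuals.

*Case $m\ge h$.* We have $N-|Z|=\sum_z(|z|-1)\ge K-m$, so (3) gives the bound on $|Z|$. Moreover $\lambda_k\ge\Phi(2-2/k)$ for every $k$, because $\lambda_k=\lambda_{k+1}$ for even $k$. By Jensen's inequality,

$$\Lambda(Z)\ge\Phi\Big(\frac1N\sum_z|z|\Big(2-\frac2{|z|}\Big)\Big)=\Phi\Big(\frac{2(N-|Z|)}N\Big)\ge\Phi(\alpha)-o(1).$$

*Case $m<h$.* Balanced parts have size at least $2$, so (2) gives $|Z|\le h+(N-K)/2\le N-n/2+o(N)$. All but at most $h^2$ of the $K$ individuals lie in parts of size greater than $h$, for which $\lambda_{|z|}=1/2-o(1)$. Using (2) again,

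$$\Lambda(Z)\ge\frac{N-K}{4N}+\frac K{2N}-o(1)\ge\frac{\max\{1,\alpha\}}4-o(1). \tag{4}$$

This is at least $\Phi(\alpha)-o(1)$. The bound on $\mathrm{rc}(Z)$ follows from Lemma 3.5. □

## 5 GAINS OF FULL DISCLOSURE

Theorem 4.3 applies to even the slightest departure from secrecy. Our main result is that its bounds are attained with no secrecy at all.

**Theorem 5.1.** *Let $n/N\to\alpha\in(0,2)$. Then whp there is a transparent IC representation $Z$ with*

$$|Z|=N-n/2+o(N)\qquad\text{and}\qquad\mathrm{rc}(Z)=\Phi(\alpha)+o(1).$$

Together with Theorem 4.1, this establishes the all-or-nothing threshold at $\alpha=2$. It also solves the publisher's problem.

**Corollary 5.2.** *Let $n/N\to\alpha\in(0,\infty)$. Whp the following hold.*

1. *Optimal representations have relative cost $\min\{3\alpha/16,\,1/4\}+o(1)$.*
2. *If $\alpha>4/3$, every optimal representation is secret.*
3. *If $\alpha<4/3$, a transparent IC representation has optimal relative cost up to $o(1)$. Every optimal representation places a fraction $3\alpha/4+o(1)$ of the individuals in triples, and a fraction $1-3\alpha/4+o(1)$ in singletons.*

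The constants have a simple interpretation. Exact parity for one consumer is an event of probability about $N^{-1/2}$. A part of size $k$ gives the publisher about $N^{k-1}$ choices, enough for $2(k-1)$ consumers. Triples are the cheapest source of choices: each serves four consumers, and costs every consumer $3/4$ of an error.

The following theorem makes this count rigorous. It says that a suitable transparent representation can be made IC just by reshuffling individuals among its records.

**Theorem 5.3.** (Reshuffling) *Fix $\eta>0$ and an integer $k^*$. For each $N$, let $Z$ be a deterministic transparent representation such that:*

- *all parts have odd size at most $k^*$, and sizes $3$ and $5$ both occur;*
- *for each group and each $k\ge3$, the number of parts of size $k$ in that group is either $0$ or at least $\eta N$;*
- *$N-|Z|\ge n/2+\eta N$.*

*Then whp some transparent IC representation has the same part sizes as $Z$, with the same multiplicities.*

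We first derive the main results from it.

*Proof of Theorem 5.1.* Fix $0<\varepsilon<2-\alpha$. Write $\alpha+\varepsilon$ as a convex combination of two consecutive breakpoints of $\Phi$, and move a sufficiently small positive weight to each of $k=3$ and $k=5$. This gives a finitely supported probability vector $(x_k)$ on the odd integers with $x_3,x_5>0$ and

$$\alpha<\sum_kx_k(2-2/k)<\alpha+2\varepsilon,\qquad \sum_kx_k\lambda_k\le\Phi(\alpha+\varepsilon)+\varepsilon.$$

In each group, form $\lfloor x_kN/(2k)\rfloor$ parts of each size $k\ge3$, and leave the other individuals as singletons. Then

$$N-|Z|=N\sum_kx_k(1-1/k)+O(1),\qquad \Lambda(Z)=\sum_kx_k\lambda_k+o(1).$$

So Theorem 5.3 applies for some $\eta>0$. Let $\varepsilon\to0$ sufficiently slowly, and combine with Lemma 3.5 and Theorem 4.3. □

*Proof of Corollary 5.2.* Secrecy costs $1/4+o(1)$. For $\alpha\le4/3$, Theorems 4.3 and 5.1 show that the best leaky and the best transparent IC representations both cost $3\alpha/16+o(1)$. For $\alpha>4/3$, apply Theorem 4.3 to the first $\min\{n,3N/2\}$ consumers. Every leaky IC representation then has $\Lambda(Z)\ge\Phi(\min\{\alpha,3/2\})-o(1)$, which exceeds $1/4$ by a positive constant. With Lemma 3.5, this proves everything except the structure in item 3.

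Let $\alpha<4/3$ and let $Z$ be optimal. Put $g_k=\lambda_k-\frac38(1-1/k)$. Then $g_1=g_3=0$, $g_2=1/16$ and $g_5=1/80$. Convexity of $\Phi$ gives $g_k\ge g_5$ for odd $k\ge5$, and $g_k\ge g_{k+1}$ for even $k$. By Theorem 4.3,

$$\frac1N\sum_z|z|\,g_{|z|}=\Lambda(Z)-\frac38\cdot\frac{N-|Z|}N\le\frac{3\alpha}{16}-\frac{3\alpha}{16}+o(1).$$

So all but $o(N)$ individuals lie in singletons or triples. The value $\Lambda(Z)=3\alpha/16+o(1)$ determines the two fractions. □

The rest of this section proves Theorem 5.3. Positive constants $c,C$ and implied constants depend only on $\eta$ and $k^*$, and may change from line to line. Note that $n\le2N$.

### 5.1 Comparing Two Reshufflings

Divide the individuals in non-singleton parts into *classes* $U_1,\dots,U_J$, according to their group and the size of their part. Parts in class $j$ have size $k_j\ge3$ and imbalance $w_j=\pm k_j$. Let $\mathcal P$ be the set of representations obtained from $Z$ by permuting each class. Writing $T_j=|U_j|/k_j\ge\eta N$, we have

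$$|\mathcal P|=\prod_j\frac{|U_j|!}{(k_j!)^{T_j}\,T_j!}\ge e^{-CN}N^{N-|Z|}. \tag{5}$$

We write $\Pr_Y$ and $\mathbb E_Y$ for a uniform choice of $Y\in\mathcal P$. For a task $f$, define

$$S(f)=\Big(\sum_{v\in U_j}f(v)\Big)_{j\le J},\qquad X_Y(f)=\sum_{z\in Y,\ |z|>1}w(z)\,\mathrm{maj}_z(f),\qquad \tau(f)=-\sum_{\{v\}\in Z}\sigma(v)f(v).$$

Odd parts are never tied. So $Y$ is IC exactly when $X_Y(f_i)=\tau(f_i)$ for all $i$.

For a uniformly random task, consider the vector

$$W_Y=(S,X_Z,X_Y)\in\mathbb Z^{J+2}.$$

It is a sum of $O(N)$ bounded *local terms*: one for each label in a class, and one for each non-singleton part of $Z$ and of $Y$. Each term depends on at most $k^*$ labels, and each label enters at most three terms. The mean of $W_Y$ does not depend on $Y$. Replacing $f$ by $1-f$ shows that $W_Y$ is symmetric about its mean.

Let $\Sigma(Y)$ and $Q(Y)$ be the covariance matrix and the tensor of fourth joint cumulants of $W_Y$, each divided by $N$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

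Call a class *mixed* by $Y$ if at least $\eta N/(2J)$ of its members have different parts in $Y$ and in $Z$. Let $t(Y)$ be the number of parts of $Z$ that share at least three individuals with a single part of $Y$. Call $Y$ *far* if $t(Y)\le\eta N/2$. A far $Y$ mixes every class, since each class then has at least $\eta N/2$ parts of $Z$ that are absent from $Y$.

We need three lemmas, proved in the Supplementary Material. The first rules out divisibility obstructions, and is the reason we use two coprime part sizes.

**Lemma 5.4.** (Smoothness)

1. *If $Y$ mixes every class, then $|\mathbb E\,e^{\mathrm i\theta\cdot W_Y}|\le e^{-cN|\theta|^2}$ for all $\theta\in[-\pi,\pi]^{J+2}$.*
2. *If $Y$ mixes some class, then $\Pr[W_Y=x]\le CN^{-(J+2)/2}$ for all $x$.*

The second says that the low-order cumulants hardly depend on $Y$.

**Lemma 5.5.** (Stability) *For every integer $r\ge1$, we have $\Pr_Y[t(Y)\ge r]\le(C/N)^r$. Moreover, there is a function $\xi:\mathcal P\to[0,\infty)$ with $\mathbb E_Y\xi=o(1)$ and $\mathbb E_Ye^{A\xi}=1+o(1)$ for every fixed $A>0$, such that for all $Y,Y'\in\mathcal P$,*

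$$N|\Sigma(Y)-\Sigma(Y')|+|Q(Y)-Q(Y')|\le C\big(\xi(Y)+\xi(Y')\big).$$

The third expresses point probabilities through these cumulants. Its error is small enough to be summed over all consumers. Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$.

**Lemma 5.6.** (Local Expansion) *Fix $d$ and $A,a>0$. Let $W\in\mathbb Z^d$ be a sum of at most $AN$ random vectors of norm at most $A$, with a dependency graph of maximum degree at most $A$. Suppose that $W$ is symmetric about its mean, and that $|\mathbb E\,e^{\mathrm i\theta\cdot W}|\le e^{-aN|\theta|^2}$ on $[-\pi,\pi]^d$. Let $N\Sigma$ and $NQ$ be its covariance matrix and fourth cumulant tensor.*

*Then $\Sigma$, $\Sigma^{-1}$ and $Q$ are bounded. If $x\in\mathbb Z^d$ and $y=(x-\mathbb EW)/\sqrt N$ satisfies $|y|\le A\sqrt{\log N}$, then for large $N$,*

$$\log\big(N^{d/2}\Pr[W=x]\big)=\log\varphi_\Sigma(y)+\frac{H(\Sigma^{-1},Q,y)}N+O\Big(\frac{\log^4N}{N^2}\Big).$$

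*Here $H$ is a fixed polynomial of degree at most $4$ in $y$, and all bounds depend only on $d,A,a$.*

### 5.2 Counting Fair Reshufflings

*Proof of Theorem 5.3.* **Step 1: conditioning.** Put $s_i=S(f_i)$ and $\tau_i=\tau(f_i)$. Since $\sum_v\sigma(v)=0$, we have $\mathbb E\tau=\mathbb EX_Z$. So the vectors

$$y_i=\frac{(s_i,\tau_i)-\mathbb E(S,X_Z)}{\sqrt N}$$

are centered. They are independent, and their coordinates are uniformly sub-Gaussian by Hoeffding's inequality. A union bound and Chebyshev's inequality show that whp

$$\max_i|y_i|\le C\sqrt{\log N},\qquad\sum_i(1+|y_i|^4)\le CN. \tag{6}$$

Condition on any values $(s_i,\tau_i)_{i\le n}$ satisfying (6). All estimates below are uniform in these values. The tasks remain independent. Since $\tau$ depends only on singletons, each task is uniform on the classes subject to its class sums.

With probabilities referring to one uniformly random task, define

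$$q_i=\Pr[X_Z=\tau_i\mid S=s_i],\qquad R_i(Y)=\frac{\Pr[X_Z=X_Y=\tau_i\mid S=s_i]}{q_i^2}.$$

By Lemma 5.5, a far $Y$ exists for large $N$. Setting $\theta_{J+2}=0$ in Lemma 5.4(1) then shows that Lemma 5.6 applies to $(S,X_Z)$. Also, the coordinates of $S$ are independent binomials. Hence

$$\Pr[S=s_i,\,X_Z=\tau_i]\ge cN^{-(J+1)/2}e^{-C|y_i|^2},\qquad\Pr[S=s_i]\le CN^{-J/2}. \tag{7}$$

In particular $q_i\ge cN^{-1/2}e^{-C|y_i|^2}>0$.

Let $M$ be the number of IC representations in $\mathcal P$. Permutations of the classes preserve the conditional law and act transitively on $\mathcal P$. Therefore, conditionally,

$$\mathbb EM=|\mathcal P|\prod_iq_i,\qquad\frac{\mathbb EM^2}{(\mathbb EM)^2}=\mathbb E_Y\prod_iR_i(Y). \tag{8}$$

Since $\Pr[M>0]\ge(\mathbb EM)^2/\mathbb EM^2$, it suffices to bound the last expression by $1+o(1)$.

Symmetry gives one more identity. Fix any $f$ with $S(f)=s_i$. Randomly permuting the classes makes its labels uniform subject to these sums, so $\Pr_Y[X_Y(f)=\tau_i]=q_i$. Averaging over those $f$ for which $X_Z(f)=\tau_i$ yields

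$$\mathbb E_YR_i(Y)=1. \tag{9}$$

We split the expectation in (8) into three contributions.

**Step 2: $Y$ mixes no class.** At most $\eta N/2$ individuals have different parts in $Y$ and $Z$. Choosing these individuals and then partitioning them shows that there are at most $2^NN^{\eta N/2}$ such $Y$. Since $R_i\le1/q_i$, (6) and (7) give $\prod_iR_i(Y)\le e^{CN}N^{n/2}$. By (5), the contribution is at most

$$e^{CN}N^{\eta N/2+n/2-(N-|Z|)}\le e^{CN}N^{-\eta N/2}=o(1).$$

**Step 3: $Y$ mixes some class but is not far.** By Lemma 5.4(2) and (7),

$$R_i(Y)=\frac{\Pr[W_Y=(s_i,\tau_i,\tau_i)]\,\Pr[S=s_i]}{\Pr[S=s_i,\,X_Z=\tau_i]^2}\le Ce^{C|y_i|^2}. \tag{10}$$

So $\prod_iR_i(Y)\le e^{CN}$. By Lemma 5.5, the contribution is at most $e^{CN}(C/N)^{\eta N/2}=o(1)$.

**Step 4: $Y$ is far.** In the expression for $R_i(Y)$ in (10), only the first factor depends on $Y$. Lemma 5.6 applies to this factor, at a normalized point that is independent of $Y$ and has norm at most $\sqrt2\,|y_i|$.

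The pairs $(\Sigma(Y),Q(Y))$ for far $Y$ lie in a fixed compact convex set on which $\Sigma$ is positive definite. On that set, $\log\varphi_\Sigma(y)$ and $H(\Sigma^{-1},Q,y)$ are Lipschitz with constant $C(1+|y|^4)$, and the first does not involve $Q$. So for far $Y$ and $Y'$, Lemma 5.5 gives

$$\log R_i(Y)\le\log R_i(Y')+C(1+|y_i|^4)\,\frac{\xi(Y)+\xi(Y')}N+\frac{C\log^4N}{N^2}. \tag{11}$$

Average this over far $Y'$. By Jensen's inequality, (9), and the tail bound in Lemma 5.5, for large $N$,

$$\mathbb E_{Y'}[\log R_i(Y')\mid Y'\text{ far}]\le-\log\Pr\nolimits_{Y'}[Y'\text{ far}]\le N^{-2}.$$

Also $\mathbb E_{Y'}[\xi(Y')\mid Y'\text{ far}]=o(1)$. Summing the averaged form of (11) over $i$ and using (6), we obtain

$$\sum_i\log R_i(Y)\le C\xi(Y)+o(1)$$

uniformly over far $Y$. The contribution is therefore at most $(1+o(1))\,\mathbb E_Ye^{C\xi}=1+o(1)$.

Adding the three contributions shows that $M>0$ whp. □

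## 6 DISCUSSION

### 6.1 Do the thresholds generalize?

- **Unbiased tasks matter.** If labels equal $1$ with a fixed probability $p\ne1/2$, the majority of a large part is predictable. The uninformative representation $\{V_0,V_1\}$ is then transparent, and is whp IC for any polynomial number of consumers. So Theorem 4.1 does not extend to that case. We leave the cost curve for biased tasks open.
- **We require exact parity**, as in [11]. Our lower bounds use this, and we make no claim about the constants when a tolerance is allowed.

### 6.2 Can a publisher use these representations?

Theorem 5.1 is asymptotic and existential. We do not know how to find a fair reshuffling in polynomial time when $n$ is proportional to $N$. The guarantee also covers only the tasks for which the representation was chosen. By Example 3.4, a new consumer whose task is group membership would be unfair on any leaky representation.

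## 7 CONCLUSION

For independent unbiased tasks, fairness through incentives has three asymptotic regimes. With fewer than $4/3$ consumers per individual, hiding group membership brings no benefit to first order. Between $4/3$ and $2$, complete secrecy is optimal, although complete disclosure remains possible. Beyond $2$, profit-seeking consumers constrain the publisher exactly as a malicious one would.

## SUPPLEMENTARY MATERIAL

### Proof of Lemma 5.4

Let $e_1,\dots,e_{J+2}$ be the standard basis, and let $\|x\|$ be the distance from $x$ to $2\pi\mathbb Z$. For $v\in U_j$, let $z\in Z$ and $z'\in Y$ be its parts, and put $B(v)=z\cup z'$. Changing $f(v)$ from $0$ to $1$ adds to $W_Y$ a vector $a_v$ determined by the labels on $B(v)\setminus\{v\}$.

If these labels are all $0$, then $a_v=e_j$, because $k_j\ge3$.

If $z\ne z'$, choose $v'\in z'\setminus z$, which exists because the two parts have equal size. Give label $1$ to exactly half of $z\setminus\{v\}$, so that $v$ decides the majority of $z$. Whatever the remaining labels are, some value of $f(v')$ prevents $v$ from deciding the majority of $z'$. Thus $a_v=e_j+w_je_{J+1}$ is possible. Symmetrically, so is $a_v=e_j+w_je_{J+2}$. Each possible value has probability at least $4^{-k^*}$.

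Let $a$ be $e_j$ for any class $j$, or one of $e_j+w_je_{J+1}$ and $e_j+w_je_{J+2}$ for a mixed class $j$. Then $a$ is a possible value of $a_v$ for at least $cN$ individuals $v$. Each set $B(v)$ meets $O(1)$ others, so we can greedily choose a set $I$ of at least $cN$ such individuals whose sets $B(v)$ are disjoint.

No part of $Z$ or $Y$ contains two members of $I$. Given the labels outside $I$, the vector $W_Y$ is therefore a constant plus $\sum_{v\in I}a_vf(v)$. The vectors $a_v$ for $v\in I$ depend on disjoint sets of labels outside $I$, so they are independent. Hence

$$|\mathbb E\,e^{\mathrm i\theta\cdot W_Y}|\le\prod_{v\in I}\mathbb E\,\big|\cos(\theta\cdot a_v/2)\big|\le\Big(1-4^{-k^*}\big(1-|\cos(\theta\cdot a/2)|\big)\Big)^{|I|}\le e^{-cN\|\theta\cdot a\|^2}.$$

Take the geometric mean over the at most $3J$ choices of $a$, and use the triangle inequality for $\|\cdot\|$. This gives

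$$|\mathbb E\,e^{\mathrm i\theta\cdot W_Y}|\le\exp\Big(-cN\Big[\sum_{j\le J}\|\theta_j\|^2+\sum_{j\text{ mixed}}\big(\|k_j\theta_{J+1}\|^2+\|k_j\theta_{J+2}\|^2\big)\Big]\Big). \tag{12}$$

If every class is mixed, both $3$ and $5$ occur among the $k_j$ in the second sum. Item 1 follows from $\|x\|\le2\|3x\|+\|5x\|$.

For item 2, keep just one mixed class in (12), so that the bound factors over the coordinates of $\theta$. For each positive integer $k$, we have $\int_{-\pi}^{\pi}e^{-cN\|kx\|^2}dx=O(N^{-1/2})$. Fourier inversion finishes the proof. □

### Proof of Lemma 5.5

Generate $Y$ by applying independent uniform permutations to the classes.

**Overlap.** If $t(Y)\ge r$, there are $r$ disjoint triples, each contained in a part of $Z$ and in a part of $Y$. There are at most $(CN)^r$ ways to choose $r$ disjoint triples inside parts of $Z$. Fix a choice with $r_j$ triples in class $j$, and write $N_j=|U_j|\ge\eta N$.

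The preimages of these $3r_j$ individuals form a uniform sequence of distinct elements of $U_j$. There are $N_j!/(N_j-3r_j)!\ge(N_j/e)^{3r_j}$ such sequences. At most $(N_jk_j^2)^{r_j}$ of them place every triple inside a part of $Z$. So all $r$ triples lie in parts of $Y$ with probability at most $(C/N^2)^r$.

This proves the tail bound. It follows that $\mathbb E_Yt=O(1/N)$, and that $\mathbb E_Ye^{At}=1+o(1)$ for fixed $A$.

**Covariance.** The law of $(S,X_Y)$ does not depend on $Y$, so only the entry $\mathrm{Cov}(X_Z,X_Y)$ can vary. Parts in different classes have independent majorities. Let $z\in Z$ and $z'\in Y$ lie in class $j$.

In $\pm1$ variables, $\mathrm{maj}_z-\frac12$ is an odd symmetric function. Its multilinear expansion therefore contains only odd degrees, and its linear coefficients share a value $\mu_j$ that depends only on $k_j$. Only monomials supported in $z\cap z'$ contribute to the covariance. Thus

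$$\mathrm{Cov}(\mathrm{maj}_z,\mathrm{maj}_{z'})=\mu_j^2\,|z\cap z'|\qquad\text{if }|z\cap z'|\le2.$$

At most $k^*t(Y)$ pairs have a larger intersection, and $\sum_{z,z'}|z\cap z'|=N_j$ within class $j$. So

$$\mathrm{Cov}(X_Z,X_Y)=\sum_jk_j^2\mu_j^2N_j+O(t(Y)).$$

This gives $N|\Sigma(Y)-\Sigma(Y')|\le C(t(Y)+t(Y'))$.

**Fourth cumulants.** By multilinearity, each entry of $NQ(Y)$ is a sum of joint cumulants of quadruples of local terms. Such a cumulant is bounded, and it vanishes unless the quadruple is connected through shared labels. Each term lies in $O(1)$ connected quadruples, so $Q(Y)$ is bounded. Exchanging two individuals of one class alters at most two parts of $Y$, and so changes $Q(Y)$ by $O(1/N)$.

Expose the permutations one value at a time. The completions following two possible values at a given step correspond bijectively through one transposition. The resulting martingale for $Q(Y)$ therefore has at most $N$ increments, each of size $O(1/N)$. With $\bar Q=\mathbb E_YQ$, this gives $\mathbb E_Y|Q-\bar Q|^2=O(1/N)$.

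Set $\xi(Y)=t(Y)+|Q(Y)-\bar Q|$. The required inequality holds, and $\mathbb E_Y\xi=o(1)$. The second summand is bounded and has mean $o(1)$, so its exponential moments tend to $1$. The Cauchy–Schwarz inequality then gives $\mathbb E_Ye^{A\xi}=1+o(1)$. □

### Proof of Lemma 5.6

Here constants depend on $d,A,a$. Theorem S.2 and the inequality $r^r\le e^rr!$ give

$$|\kappa_r(u\cdot W)|\le N\,r!\,(C|u|)^r\qquad(u\in\mathbb R^d,\ r\ge1). \tag{13}$$

So $\Sigma$ and $Q$ are bounded. Expanding the assumed bound on the characteristic function at $\theta=0$ shows that every eigenvalue of $\Sigma$ is at least $2a$.

Let $\psi$ be the characteristic function of $(W-\mathbb EW)/\sqrt N$. The odd cumulants of this vector vanish by symmetry. By (13), for $|u|\le\log N$ and large $N$ the cumulant series converges, and

$$\psi(u)=\exp\Big(-\tfrac12u^{\top}\Sigma u+\sum_{r\ge1}N^{-r}p_r(u)\Big),\qquad p_r(u)=\frac{(-1)^{r+1}\kappa_{2r+2}(u\cdot W)}{(2r+2)!\,N}.$$

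Each $p_r$ is a homogeneous polynomial of degree $2r+2$, with $|p_r(u)|\le(C|u|)^{2r+2}$.

For these $u$, the function $\zeta\mapsto\exp(\sum_r\zeta^rp_r(u))$ is analytic and uniformly bounded on the disc $|\zeta|\le c/\log^4N$. For any fixed integer $L\ge3$, Cauchy's estimates therefore give

$$\psi(u)=e^{-u^{\top}\Sigma u/2}\Big(\sum_{r<L}N^{-r}P_r(u)+O_L\big(N^{-L}\log^{4L}N\big)\Big).$$

Here $P_0=1$, $P_1=p_1$, and $P_r$ is a polynomial of degree at most $4r$ with coefficients $O_L(1)$.

Fourier inversion reads

$$N^{d/2}\Pr[W=x]=(2\pi)^{-d}\int_{\sqrt N[-\pi,\pi]^d}e^{-\mathrm iu\cdot y}\,\psi(u)\,du.$$

The region $|u|>\log N$ contributes $O(e^{-c\log^2N})$ by assumption. The same holds for the integral of each $P_r(u)e^{-u^{\top}\Sigma u/2}$ over $|u|>\log N$. The inverse Fourier transform of this last function is $P_r(\mathrm i\nabla)\varphi_\Sigma(y)=H_r(y)\varphi_\Sigma(y)$, where $H_r$ has degree at most $4r$ and coefficients $O_L(1)$. Thus

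$$N^{d/2}\Pr[W=x]=\varphi_\Sigma(y)\sum_{r<L}N^{-r}H_r(y)+O_L\big(N^{-L}\log^{4L}N\big).$$

We have $H_0=1$. Also $H_1(y)=H(\Sigma^{-1},Q,y)$ for a fixed polynomial $H$, since $p_1(u)=Q(u,u,u,u)/24$.

For $|y|\le A\sqrt{\log N}$, we have $\varphi_\Sigma(y)\ge N^{-C_1}$ with $C_1$ independent of $L$. Choose $L>C_1+3$. Since $H_r(y)=O(\log^{2r}N)$, we get

$$N^{d/2}\Pr[W=x]=\varphi_\Sigma(y)\Big(1+\frac{H_1(y)}N+O\Big(\frac{\log^4N}{N^2}\Big)\Big).$$

Taking logarithms proves the lemma. □

### Probabilistic Inequalities

**Theorem S.1.** (Erdős [4]) *If $a_1,\dots,a_m$ are nonzero reals and $B_1,\dots,B_m$ are independent fair bits, then for every real $x$,*

$$\Pr\Big[\sum_ja_jB_j=x\Big]\le2^{-m}\binom m{\lfloor m/2\rfloor}.$$

A *dependency graph* for a family of random variables is a graph on its index set such that any two disjoint subfamilies with no edge between them are independent.

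**Theorem S.2.** (Féray–Méliot–Nikeghbali [5, Section 9]) *Let $X$ be a sum of $m$ real random variables, each bounded by $A$ in absolute value, with a dependency graph of maximum degree $\Delta$. For every $r\ge1$, the $r$-th cumulant of $X$ satisfies*

$$|\kappa_r(X)|\le2^{r-1}r^{r-2}\,m\,(\Delta+1)^{r-1}A^r.$$
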